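# A short proof of the chi-square limit of the high-dimensional influence measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding whether an observation is influential requires a critical value. For the high-dimensional influence measure $\mathcal D_k$ of Zhao, Leng, Li and Wang (2013), that value comes from the theorem that $n^2\mathcal D_k$ is asymptotically $\chi^2(1)$. In this article, we prove the theorem from one variance identity and one application of the Cauchy–Schwarz inequality. The statistic is a linear combination of the entries of a nearly diagonal Gram matrix. Its coefficients have absolute sum 4 at every sample size, so an estimate for a single entry is enough. The argument gives an explicit finite sample bound, allows any relative growth of the sample size and the dimension, and does not use the way the response depends on the predictors. It carries over to estimated means and variances, and to group deletion.

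## 1. Introduction

A regression analysis can depend heavily on a few observations, and the usual way to find them is to delete each in turn and see how much the fit moves. Cook [3] measured the movement of the least squares estimate. That estimate is not determined when the number of predictors $p$ exceeds the sample size $n$. Zhao, Leng, Li and Wang [9] therefore measured the movement of the marginal correlations, which are the basis of variable screening [5]. Their main result, Theorem 1 of [9], says that the resulting measure $\mathcal D_k$ satisfies $n^2\mathcal D_k\to\chi^2(1)$ in distribution when no observation is influential. This attaches a $p$-value to each observation.

The measure has since been extended to random group deletion by Zhao, Liu, Niu and Leng [10], and to asymmetric correlations; see Barry et al. [2] and the references there. The two arguments closest to ours are those of [9] and [10]. In [9], the statistic is split into four terms, and the mean and variance of each are analyzed. In [10], the contribution of the $k$th observation is separated from the average of the others, and the two parts are treated by different results.

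We start instead from a familiar fact about high-dimensional data: after scaling, independent predictor vectors are nearly orthonormal. This is the geometric representation of Hall, Marron and Neeman [6], obtained under eigenvalue conditions in [1, 7]. It is a statement for fixed $n$, and when $n$ is much larger than $p$ the Gram matrix is far from the identity in operator norm. However, the weights that define case deletion have bounded absolute sum. Closeness of each entry in mean is then sufficient, whatever $n$ may be. The resulting proof of Theorem 1 of [9] is our first contribution.

Our second contribution is that the same estimate handles unknown means and variances, with no restriction on the growth of $p$. Our third is that it gives the null limit of the group deletion statistics of [10], without the growth condition and the exponential tail conditions assumed there.

An idealized case illustrates the idea. For standardized data,

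$$
n^2\mathcal D_k=\frac1p\Bigl\|Y_k\mathbf X_k-\frac1{n-1}\sum_{t\ne k}Y_t\mathbf X_t\Bigr\|^2 .
$$

If the vectors $\mathbf X_t/\sqrt p$ were exactly orthonormal, Pythagoras' theorem would turn this into $Y_k^2+(n-1)^{-2}\sum_{t\ne k}Y_t^2$, however the responses were related to the predictors. The first term is $\chi^2(1)$ and the second has mean $1/(n-1)$. The proof consists of bounding the error of this idealization.

Section 2 defines the measure, states the results and compares the proofs. Section 3 treats group deletion, and Section 4 concludes. Complete proofs are in the Appendix, and they use no result from [9] or [10].

## 2. High-dimensional influence measure

### 2.1. The linear model and the measure

Consider the model

$$
Y_t=\beta_0+\mathbf X_t^\top\boldsymbol\beta_1+\varepsilon_t,\qquad t=1,\ldots,n, \tag{2.1}
$$

where $\mathbf X_t=(X_{t1},\ldots,X_{tp})^\top$ and the noise $\varepsilon_t$ is independent of $\mathbf X_t$. We say that there is *no influential point* if the pairs $(\mathbf X_t,Y_t)$ are i.i.d. from (2.1).

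Theorem 1 of [9] takes the means and variances as known and works with standardized variables. We do the same, so that $Y_t$ and every $X_{tj}$ have mean 0 and variance 1. Then $\boldsymbol\Sigma=\operatorname{cov}(\mathbf X_t)$ has unit diagonal, and the marginal correlations are $\rho_j=E(Y_tX_{tj})$. Their estimates with and without the $k$th observation, and the influence measure, are

$$
\hat{\boldsymbol\rho}=\frac1n\sum_{t=1}^nY_t\mathbf X_t,\qquad
\hat{\boldsymbol\rho}^{(k)}=\frac1{n-1}\sum_{t\ne k}Y_t\mathbf X_t,\qquad
\mathcal D_k=\frac1p\bigl\|\hat{\boldsymbol\rho}-\hat{\boldsymbol\rho}^{(k)}\bigr\|^2, \tag{2.2}
$$

where $\|\cdot\|$ is the Euclidean norm.

Put $a_k=1$ and $a_t=-1/(n-1)$ for $t\ne k$, so that $n(\hat{\boldsymbol\rho}-\hat{\boldsymbol\rho}^{(k)})=\sum_ta_tY_t\mathbf X_t$. Define

$$
K_{st}=\mathbf X_s^\top\mathbf X_t/p,\qquad G_{st}=Y_sY_tK_{st}.
$$

Then

$$
n^2\mathcal D_k=\sum_{s,t=1}^na_sa_tG_{st},\qquad\text{and}\qquad\sum_{s,t=1}^n|a_sa_t|=4. \tag{2.3}
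$$

### 2.2. Theoretical properties

The theorem of [9] is stated under three conditions.

**(C.1)** For each fixed $j$, the correlation $\rho_j$ does not depend on $p$.

**(C.2)** The eigenvalues $\lambda_j$ of $\boldsymbol\Sigma$ satisfy $l_p=\sum_{j=1}^p\lambda_j^2=O(p^r)$ for some $0\le r<2$.

**(C.3)** The vector $\mathbf X_t$ is multivariate normal and $\varepsilon_t$ is normal.

Under (C.3), each $Y_t$ is standard normal. We do not need (C.1). Condition (C.2) enters only through

$$
\eta_p=\frac{l_p^{1/2}}p=\Bigl(\frac1{p^2}\sum_{i,j=1}^p\Sigma_{ij}^2\Bigr)^{1/2},
$$

the root mean square of the correlations among the predictors. Under (C.2), $\eta_p=O(p^{r/2-1})\to0$.

Our basic estimate says that each entry of $(G_{st})$ is close to the corresponding entry of $\operatorname{diag}(Y_1^2,\ldots,Y_n^2)$. Let $\delta_{st}$ equal 1 if $s=t$ and 0 otherwise.

**Proposition 1.** *Suppose that (C.3) holds and there is no influential point. Then, for all $s$ and $t$,*

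$$
E\bigl|G_{st}-\delta_{st}Y_t^2\bigr|\le\sqrt6\,\eta_p .
$$

Summing this bound with the coefficients in (2.3) gives the main result.

**Theorem 1.** *Suppose that (C.3) holds and there is no influential point. Then, for all $n\ge2$, $p\ge1$ and $1\le k\le n$,*

$$
E\bigl|n^2\mathcal D_k-Y_k^2\bigr|\le\frac1{n-1}+4\sqrt6\,\eta_p . \tag{2.4}
$$

*If in addition (C.2) holds, or merely $l_p=o(p^2)$, then as $\min\{n,p\}\to\infty$,*

$$
n^2\mathcal D_k\longrightarrow\chi^2(1)\quad\text{in distribution.}
$$

This contains Theorem 1 of [9]. The proof uses only that the $\mathbf X_t$ are independent $N(0,\boldsymbol\Sigma)$ vectors and that each $Y_t$ is $N(0,1)$. The dependence of the responses on the predictors, and on one another, may be arbitrary.

We turn to unknown means and variances. Suppose that each of the $p+1$ original variables has its mean $\mu$ and standard deviation $\sigma$ estimated from the full sample by $\hat\mu$ and $\hat\sigma$. Set $Q=(\hat\mu-\mu)/\sigma$ and $R=\sigma/\hat\sigma$, with subscript $xj$ for the $j$th predictor and $y$ for the response. The data standardized by these estimates are

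$$
\tilde X_{tj}=R_{xj}(X_{tj}-Q_{xj}),\qquad\tilde Y_t=R_y(Y_t-Q_y).
$$

Let $\tilde{\mathcal D}_k$ and $\tilde G_{st}$ be the quantities of Section 2.1 computed from these values. We use one further condition.

**(C.4)** There are constants $C_0$ and $n_0\ge2$ such that $EQ^8+E(R-1)^8\le C_0n^{-4}$ for all $n\ge n_0$, all $p$, and each of the $p+1$ pairs $(Q,R)$.

The condition with this label in [9] requires the pairs to be given by a common symmetric function of the standardized columns, with $n^{1/2}Q$ and $n^{1/2}(R-1)$ having asymptotically bounded eighth moments. It implies ours, because every standardized column consists of $n$ independent $N(0,1)$ variables. The next statement therefore contains Proposition 2 of [9].

**Proposition 2.** *Suppose that (C.3) and (C.4) hold and there is no influential point. There is a constant $C$, depending only on $C_0$, such that for $n\ge n_0$,*

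$$
E\bigl|n^2\tilde{\mathcal D}_k-Y_k^2\bigr|\le Cn^{-1/2}+4\sqrt6\,\eta_p .
$$

*Hence $n^2\tilde{\mathcal D}_k\to\chi^2(1)$ in distribution if $l_p=o(p^2)$ and $\min\{n,p\}\to\infty$.*

Finally, the measure is first introduced in Section 2.2 of [9] with the sample means and variances recomputed after the deletion. Let $r_j$ and $r_j^{(k)}$ be the Pearson correlations of the response with the $j$th predictor in the full and the reduced sample. That version is

$$
\mathcal D_k^*=\frac1p\sum_{j=1}^p\Bigl(\frac{n-1}n\,r_j-\frac{n-2}{n-1}\,r_j^{(k)}\Bigr)^2 .
$$

The two factors appear because [9] divides cross products by the sample size, and sums of squares by the sample size minus one. The limit is again the same.

**Proposition 3.** *Suppose that (C.3) holds, $l_p=o(p^2)$ and there is no influential point. As $\min\{n,p\}\to\infty$, we have $n^2\mathcal D_k^*=Y_k^2+o_P(1)$, and so $n^2\mathcal D_k^*\to\chi^2(1)$ in distribution.*

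### 2.3. A comparison of proofs

The proof in [9] also expands $\mathcal D_k$ in the $K_{st}$, and it contains the formula for $\operatorname{var}(K_{kk})$ that we use. It groups the terms as $B_1+B_2+B_3-2B_4$, computes four means and bounds four variances. This takes the spectral decomposition of $\boldsymbol\Sigma$, fourth moments of quadratic forms, the variance expansion of a $U$-statistic, and three lemmas from a supplement. Much of that work concerns the dependence between $Y_t$ and $\mathbf X_t$, or between different summands. Taking absolute values term by term makes both kinds of dependence irrelevant, and by (2.3) it costs only a factor of 4.

For [10], our comparison is based on the statements and the outline in Section 3 of its arXiv version. Equation (3.1) there writes the statistic as a squared distance between the $k$th summand and an average of the others, which is also our starting point. Lemma 1 there bounds the normalized squared length of that average by $O_P(\xi_{n,p}+\eta_p)$, where

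$$
\xi_{n,p}=n^{-1/2}(\log p)(\log n)\log(np).
$$

Thus the rate $\eta_p$ for such averages is already in [10]. The limit of the $k$th summand is found separately, and the two are then combined. The result is stated for estimated means and variances, under exponential tail bounds and the condition $\xi_{n,p}\to0$.

Even with known means and variances, that route has three things to control: the $k$th summand, the average, and their cross term. In (2.3) these are all weighted sums of entries of one matrix, and Proposition 1 covers them together. No separate result on $\hat{\boldsymbol\rho}^{(k)}$ is needed, and the correlations $\rho_j$ never appear.

## 3. Extension to group deletion

Several influential points can hide one another. To deal with this, [10] compares the $k$th observation with many subsets of the data. For a set $A$ of indices, let $\tilde{\boldsymbol\rho}_A=|A|^{-1}\sum_{t\in A}\tilde Y_t\tilde{\mathbf X}_t$. For $k\notin A$, define

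$$
T_k(A)=\frac{(|A|+1)^2}p\bigl\|\tilde{\boldsymbol\rho}_{A\cup\{k\}}-\tilde{\boldsymbol\rho}_A\bigr\|^2 .
$$

The Min and Max statistics of [10] are the smallest and largest values of $T_k(A)$ over randomly drawn subsets whose size is a fixed fraction of $n$. Our argument uses only the absolute values of the weights, so it treats all such subsets at once.

**Theorem 2.** *Suppose that (C.3) and (C.4) hold and there is no influential point. Fix $0<c<1$. For $n\ge\max\{n_0,(1-c)^{-1}\}$,*

$$
E\max_{A:\;k\notin A,\;|A|\ge cn}\bigl|T_k(A)-Y_k^2\bigr|
\le\frac1{c^2n}+\Bigl(1+\frac1c\Bigr)^2\bigl(\sqrt6\,\eta_p+Cn^{-1/2}\bigr),
$$

*where $C$ depends only on $C_0$.*

It follows that the Min and Max statistics converge in distribution to $\chi^2(1)$ whenever $l_p=o(p^2)$ and $\min\{n,p\}\to\infty$, however many subsets are drawn. This is the conclusion of Theorem 1 of [10]. Here eighth moments replace the exponential tail bounds, and $\xi_{n,p}\to0$ is not required.

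## 4. Conclusion

The chi-square limit rests on two facts: the scaled predictor vectors are nearly orthonormal in pairs, and the deletion weights have bounded absolute sum. Two matters lie outside this article. First, we have considered only the null distribution, and not the separate power comparison in Section 2.5 of [9]. Second, (2.4) is a bound in mean. Testing all $n$ observations at once involves the far tail of the null distribution, where relative error bounds would be of interest.

## Appendix

The first two proofs together form the whole proof of Theorem 1. We compute the variance of $K_{st}$, pass to $G_{st}$ by the Cauchy–Schwarz inequality, and sum. The remaining proofs concern the extensions.

**Proof of Proposition 1.** We have $EK_{st}=\delta_{st}$ and

$$
\operatorname{cov}(X_{si}X_{ti},\,X_{sj}X_{tj})=(1+\delta_{st})\Sigma_{ij}^2 .
$$

For $s\ne t$ this follows from independence. For $s=t$ it is the identity $\operatorname{cov}(U^2,V^2)=2\operatorname{cov}(U,V)^2$ for centered jointly normal $U$ and $V$. Averaging over $i$ and $j$ gives

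$$
E(K_{st}-\delta_{st})^2=(1+\delta_{st})\eta_p^2\le2\eta_p^2 .
$$

Also $E(Y_s^2Y_t^2)\le(EY_s^4+EY_t^4)/2=3$. By the Cauchy–Schwarz inequality,

$$
E\bigl|G_{st}-\delta_{st}Y_t^2\bigr|=E\bigl|Y_sY_t(K_{st}-\delta_{st})\bigr|\le\sqrt3\cdot\sqrt2\,\eta_p .\qquad\square
$$

**Proof of Theorem 1.** By (2.3),

$$
n^2\mathcal D_k-Y_k^2=\sum_{t\ne k}a_t^2Y_t^2+\sum_{s,t}a_sa_t\bigl(G_{st}-\delta_{st}Y_t^2\bigr). \tag{A.1}
$$

The first sum is nonnegative and has mean $1/(n-1)$. By Proposition 1 and $\sum_{s,t}|a_sa_t|=4$, the second has mean absolute value at most $4\sqrt6\,\eta_p$. This proves (2.4). If $l_p=o(p^2)$, the bound tends to zero as $\min\{n,p\}\to\infty$. Since $Y_k^2$ is exactly $\chi^2(1)$, the limit follows from Slutsky's theorem. $\square$

From now on, $\|Z\|_q=(E|Z|^q)^{1/q}$ for a real random variable $Z$. The letter $C$ denotes constants that depend only on $C_0$ and may change from line to line.

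**Proof of Proposition 2.** We have $\tilde X_{tj}-X_{tj}=(R_{xj}-1)X_{tj}-R_{xj}Q_{xj}$, and similarly for the response. Condition (C.4) and the inequality $\|UV\|_4\le\|U\|_8\|V\|_8$ give

$$
\|\tilde X_{tj}-X_{tj}\|_4\le Cn^{-1/2},\qquad\|\tilde Y_t-Y_t\|_4\le Cn^{-1/2}. \tag{A.2}
$$

In particular, $\|\tilde X_{tj}\|_4$ and $\|\tilde Y_t\|_4$ are at most $C$.

Now $G_{st}$ is the average over $j$ of the products $Y_sY_tX_{sj}X_{tj}$. Replace the four factors by their estimated versions one at a time. By Hölder's inequality with four exponents equal to 4, each replacement changes the product by at most $Cn^{-1/2}$ in mean absolute value. Averaging over $j$ and using Proposition 1, we obtain

$$
E\bigl|\tilde G_{st}-\delta_{st}Y_t^2\bigr|\le\sqrt6\,\eta_p+Cn^{-1/2}. \tag{A.3}
$$

Identity (A.1) remains true with $\tilde{\mathcal D}_k$ and $\tilde G_{st}$ in place of $\mathcal D_k$ and $G_{st}$. The proof ends as before, with (A.3) in place of Proposition 1. $\square$

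**Proof of Proposition 3.** In this proof, tildes refer to standardization by the mean and standard deviation of the full sample, and $n$ is large. We check (C.4), show that the sample correlations are small on average, and then apply an exact deletion formula.

*Step 1.* For each variable, $Q\sim N(0,1/n)$ and $R=1/S$, where $\nu S^2\sim\chi^2(\nu)$ and $\nu=n-1$. Since $S^2-1$ is distributed as the mean of $\nu$ independent centered $\chi^2(1)$ variables, $\|S^2-1\|_{16}=O(n^{-1/2})$. Also $ES^{-16}=\prod_{i=1}^8\nu/(\nu-2i)$ is bounded for $\nu\ge17$. From $|R-1|\le|S^2-1|/S$ we get $\|R-1\|_8=O(n^{-1/2})$. Thus (C.4) holds with absolute constants, and so do (A.2) and (A.3).

*Step 2.* Since $(n-1)r_j=\sum_t\tilde Y_t\tilde X_{tj}$, inequality (A.3) gives

$$
\frac1p\sum_jEr_j^2=\frac1{(n-1)^2}\sum_{s,t}E\tilde G_{st}
\le\frac{n+n^2(\sqrt6\,\eta_p+Cn^{-1/2})}{(n-1)^2}\longrightarrow0 .
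$$

The same bound for a sample of size $n-1$ shows that

$$
\frac1p\sum_j\bigl\|r_j^{(k)}\bigr\|_2^2\longrightarrow0 . \tag{A.4}
$$

*Step 3.* We use the standard updating formula for centered sums of products [8]; for the effect of a deletion on a correlation coefficient, see also [4]. For any pairs $(x_t,y_t)$, deleting the $k$th reduces the centered sum of products by $\frac n{n-1}(x_k-\bar x)(y_k-\bar y)$. Put $u=\sqrt n\,\tilde X_{kj}/(n-1)$ and $v=\sqrt n\,\tilde Y_k/(n-1)$. Applying the formula to the cross product and to both sums of squares gives $u^2,v^2<1$ almost surely, and

$$
r_j-uv=r_j^{(k)}\sqrt{(1-u^2)(1-v^2)} .
$$

The square root lies between $1-u^2-v^2$ and 1, so

$$
\bigl|r_j-r_j^{(k)}-uv\bigr|\le\bigl|r_j^{(k)}\bigr|(u^2+v^2).
$$

By its definition, $n^2\mathcal D_k^*=p^{-1}\sum_j\Delta_j^2$, where $\Delta_j=(n-1)(r_j-r_j^{(k)})+r_j^{(k)}/(n-1)$. The last display yields

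$$
\bigl|\Delta_j-\tilde Y_k\tilde X_{kj}\bigr|
\le\frac{|\tilde Y_k\tilde X_{kj}|+1}{n-1}+2\bigl|r_j^{(k)}\bigr|\bigl(\tilde X_{kj}^2+\tilde Y_k^2\bigr).
$$

By (A.2) and $|r_j^{(k)}|\le1$, removing the tildes from the last term changes it by at most $Cn^{-1/2}$ in the norm $\|\cdot\|_2$. Since $r_j^{(k)}$ is independent of $(X_{kj},Y_k)$, it follows that

$$
\bigl\|\Delta_j-\tilde Y_k\tilde X_{kj}\bigr\|_2\le C\bigl(n^{-1/2}+\|r_j^{(k)}\|_2\bigr).
$$

The triangle inequality in $\mathbb R^p$ and (A.4) now give

$$
E\Bigl(\sqrt{n^2\mathcal D_k^*}-\sqrt{\tilde G_{kk}}\Bigr)^2
\le\frac1p\sum_j\bigl\|\Delta_j-\tilde Y_k\tilde X_{kj}\bigr\|_2^2\longrightarrow0 .
$$

By (A.3), $\tilde G_{kk}=Y_k^2+o_P(1)$. Hence $n^2\mathcal D_k^*=Y_k^2+o_P(1)$. $\square$

**Proof of Theorem 2.** As in (2.3), $T_k(A)=\sum_{s,t}a_sa_t\tilde G_{st}$, where now $a_k=1$, $a_t=-1/|A|$ for $t\in A$, and $a_t=0$ otherwise. Put $b_k=1$ and $b_t=1/(cn)$ for $t\ne k$. Then $|a_t|\le b_t$ for every admissible $A$, and the expansion (A.1) gives

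$$
\bigl|T_k(A)-Y_k^2\bigr|\le\sum_{t\ne k}b_t^2Y_t^2+\sum_{s,t}b_sb_t\bigl|\tilde G_{st}-\delta_{st}Y_t^2\bigr| .
$$

The right side does not depend on $A$. Take its expectation, and use (A.3) together with $\sum_{t\ne k}b_t^2\le1/(c^2n)$ and $\sum_tb_t\le1+1/c$. $\square$
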